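# A Sharp Price Sensitivity Threshold for Decomposing Network Pricing Problems with Exponential Demand and Thin Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dynamic pricing over an airline network with independent exponential demands and itineraries of at most $L$ flight legs. We assume that markets are thin, meaning that the demand shared by any two legs is at most a small fraction $\varepsilon$ of the largest demand on a leg. If the price sensitivities are within a factor $L/(L-1)$ of each other, then a decomposition by flight legs, computable in polynomial time, gives an asymptotically exact estimate of the optimal revenue and an asymptotically optimal policy. The errors per leg, relative to the largest revenue potential of a leg, vanish with $\varepsilon$, uniformly in the capacities, the demand volume and the size of the network. For every larger factor, such an estimate is NP-hard to obtain, however thin the markets are. For hub and spoke networks the threshold is exactly two. The positive result rests on a new concavity property of the single leg pricing problem.

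&nbsp;

A standard way to price an airline network is to solve one dynamic program for each flight leg and add up the resulting marginal values of capacity. This approach is meant for situations where a few seats matter and a deterministic approximation is poor. The classical asymptotic theory says little about these situations, since it lets the capacities grow until the deterministic approximation itself becomes accurate.

Erdelyi and Topaloglu (2011) propose two such decompositions for pricing and prove that both improve on the deterministic upper bound. In their hub and spoke experiments with exponential demand, one method gives the better bound, the other gives the better policy, and a gap of 2% to 14% remains between the two. They also suggest that a problem becomes harder as the price sensitivities of the customers move apart. Their work raises two questions. Can one decomposition deliver both the optimal revenue and a policy that attains it? Are differences in price sensitivity an intrinsic obstacle?

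We answer both questions asymptotically, for exponential demand and thin markets. Thin markets arise at a large hub, where the passengers on an inbound leg disperse over many outbound legs. Connecting traffic may still account for all of the demand, and a leg may have a single seat. In our decomposition, each leg passes to the others a certainty equivalent of its random bid price, and we require these messages to be mutually consistent. Up to a sharp threshold on the price sensitivities, every consistent solution is asymptotically optimal. Beyond the threshold, no polynomial time method can estimate the optimal revenue to the same accuracy unless P = NP.

Decomposition methods are developed by Liu and van Ryzin (2008) and Topaloglu (2009) for capacity control, and by Zhang and Lu (2013) for pricing. Iterating between legs until their bid prices agree appears in Bratu (1998), and treating legs as independent is the idea behind the Erlang fixed point surveyed by Kelly (1991). Our method belongs to this family. The closest asymptotic result that we know is by Balseiro et al. (2021), who show that a Lagrangian relaxation is tight for pricing relocating resources in large hub and spoke networks. In our problem, allocating revenue among the legs leaves a constant relative gap.

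Among performance guarantees, Gallego and van Ryzin (1997), Jasin (2014) and Wang and Wang (2022) obtain square root, logarithmic and constant losses when the network is fixed and the capacities grow. Ma et al. (2020) guarantee a fraction $1/(1+L)$ of the optimal revenue for arbitrary capacities. Papadimitriou et al. (2021) show that optimal online policies can be hard to approximate in a matching model. We borrow two probabilistic tools. The first is to weaken correlations by conditioning on a few variables, as in Montanari (2008), Brandão and Harrow (2016) and Jain et al. (2019). The second is the interaction graph argument of Graham and Méléard (1993). These tools reduce the network to a control problem with independent legs, but that problem is not convex as posed. Our main task is to determine when it can be solved.

Our contributions are as follows. 1) For any capacity and any mix of exponential demands, we show that the optimal single leg revenue is concave after an exponential change of variables. 2) For thin markets and sensitivity ratios up to $L/(L-1)$, we use this property to obtain an asymptotically exact decomposition in polynomial time. 3) For every larger ratio, we prove NP-hardness with arbitrarily thin markets, unit capacities and two booking phases.

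Section 1 gives the model. Section 2 describes the decomposition and states the positive result. Sections 3 and 4 analyze the single leg problem and the network. Section 5 states the hardness result and Section 6 concludes. The appendix contains the proofs.

## 1 Problem Formulation

We use the continuous time model of Gallego and van Ryzin (1997) on the horizon $[0,1]$. The set of legs is $\mathcal L$, with $n=|\mathcal L|$, and leg $i$ has integer capacity $c_i\ge1$. Itinerary $j$ uses one seat on each leg in $\mathcal L_j$ and has incidence vector $a_j$. We write $L_j=|\mathcal L_j|$ and assume $1\le L_j\le L$, where $L\geq2$. The nonempty set of itineraries that use leg $i$ is $\mathcal J_i$.

At price $p\in[0,\infty]$, itinerary $j$ sells at rate $\rho_j(t)e^{-p/\kappa_j}$, where $\rho_j$ is piecewise constant. Following Erdelyi and Topaloglu (2011), we call $\kappa_j>0$ the price sensitivity. It equals the mean willingness to pay. Several itineraries may use the same legs, so the model covers multiple customer classes and sensitivities that change over time. We assume $\kappa_{\max}/\kappa_{\min}\le R$, and constants in $O(\cdot)$ depend only on $L$ and $R$. We often omit the time argument, and integrals are over $[0,1]$.

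Let $w_j=\rho_j/e$, the demand rate at the myopically optimal price $\kappa_j$. Selling at rate $\lambda$ earns revenue at rate $r_j(\lambda)$, where
$$r_j(\lambda)=\kappa_j\lambda\Big(1+\log\frac{w_j}{\lambda}\Big),\qquad \max_{\lambda\ge0}\{r_j(\lambda)-b\lambda\}=\kappa_jw_je^{-b/\kappa_j}. \tag{1}$$
The maximum is attained at the price $\kappa_j+b$. The value function is nondecreasing in the remaining capacities $x$ and solves
$$-\partial_tV(t,x)=\sum_{j:\,a_j\le x}\kappa_jw_j\exp\Big(-\frac{V(t,x)-V(t,x-a_j)}{\kappa_j}\Big),\qquad V(1,\cdot)=0. \tag{2}$$
Optimal sales rates are therefore at most $w_j$. We write $V^*=V(0,c)$.

Given $D\ge1$ and $\varepsilon\in(0,1]$, an instance is *$\varepsilon$-thin* if, for all $t$ and all legs $i\ne l$,
$$\sum_{j\in\mathcal J_i}w_j(t)\le D,\qquad \sum_{j\in\mathcal J_i\cap\mathcal J_l}w_j(t)\le\varepsilon D. \tag{3}$$

We measure errors against the revenue scale $\bar V=\kappa_{\max}Dn$, which is at least $V^*$. The two are comparable when the legs have comparable loads and bounded tightness. Indeed, suppose that $c_i\ge D/\Gamma$ for all $i$ and $\int\sum_jL_jw_j\ge Dn/\Gamma$. Selling at rates $w_j/(2L\Gamma)$ keeps each itinerary available with probability at least $1/2$, by Markov's inequality. Hence $V^*\ge\bar V/(4L^2\Gamma^2R)$.

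Let $\underline\kappa_i=\min_{j\in\mathcal J_i}\kappa_j$. Our positive result requires
$$(L_j-1)\,\kappa_j\le\sum_{i\in\mathcal L_j}\underline\kappa_i\qquad\text{for all } j. \tag{4}$$
This holds whenever $R\le L/(L-1)$. For a two leg itinerary, it says that the mean willingness to pay is at most the sum of the smallest such means on the two legs.

## 2 Decomposition by Consistent Bid Prices

Consider leg $i$ alone, and suppose that a sale of itinerary $j\in\mathcal J_i$ earns its full price less a displacement cost $\theta_{ij}(t)$. These costs are bounded and measurable. The single leg value function solves
$$-\partial_tv_i(t,x)=\sum_{j\in\mathcal J_i}\kappa_j\lambda_{ij}(t,x),\qquad \lambda_{ij}(t,x)=w_j\,e^{-(\theta_{ij}+b_i(t,x))/\kappa_j}, \tag{5}$$
where $v_i(1,\cdot)=0$, $b_i(t,x)=v_i(t,x)-v_i(t,x-1)$ and $b_i(t,0)=\infty$. We write $v_i[\theta_i]=v_i(0,c_i)$. Let $\bar X_i(t)$ be the remaining capacity under the rates $\lambda_{ij}$, and let $y_{ij}(t)=\mathbb E\,\lambda_{ij}(t,\bar X_i(t))$.

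Given bounded functions $\pi_{ij}(t)\geq 0$ for $i\in\mathcal L_j$, we set
$$\theta_{ij}=\sum_{l\in\mathcal L_j\setminus\{i\}}\pi_{lj},\qquad \hat\pi_{ij}(t)=-\kappa_j\log\mathbb E\,e^{-b_i(t,\bar X_i(t))/\kappa_j}. \tag{6}$$
Thus $\hat\pi_{ij}$ is the deterministic bid price that lets through as much demand for itinerary $j$ as the random bid price on leg $i$ does. We call $\pi$ *consistent* if $|\pi_{ij}(t)-\hat\pi_{ij}(t)|\le\varepsilon\kappa_j$ whenever $w_j(t)>0$. Our estimate of $V^*$ is
$$z=\sum_{i}v_i[\theta_i]-\int\sum_j(L_j-1)\kappa_jy_j,\qquad\text{where}\quad y_j=w_j\exp\Big(-\sum_{i\in\mathcal L_j}\pi_{ij}/\kappa_j\Big). \tag{7}$$

The decision rule DCB, for decomposition by consistent bid prices, uses $\sum_iv_i(t,x_i)$ in place of $V(t,x)$. It charges the price $\kappa_j+\sum_{i\in\mathcal L_j}b_i(t,x_i)$. We denote the resulting sales rate by $\lambda_j(t,x)$.

A guarded version, DCB-G, keeps each leg on its planned course. Let $S_i=\sum_{j\in\mathcal J_i}\lambda_j(t,x)$ be the proposed sales rate on leg $i$, and let $\Lambda_i=\sum_{j\in\mathcal J_i}\lambda_{ij}(t,x_i)$ be the planned rate. The rule raises the price of itinerary $j$ so that it sells at rate $\alpha_j\lambda_j$, where $\alpha_j=\min\{1,\min_{i\in\mathcal L_j}\Lambda_i/S_i\}$ and $0/0=1$. It also withdraws seats on leg $i$ from sale at rate $\Lambda_i-\sum_{j\in\mathcal J_i}\alpha_j\lambda_j\ge0$. The usable capacity on leg $i$ then falls at rate exactly $\Lambda_i$.

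**Theorem 1** *Consider an $\varepsilon$-thin instance that satisfies (4).*

*(a) For any consistent $\pi$, both $|V^*-z|$ and the expected loss of DCB-G against the optimal policy are $O(\varepsilon^{1/(10L)})\,\bar V$.*

*(b) The expected loss of DCB is at most $[O(\varepsilon^{1/(10L)})+3L^3De^{3LD}\varepsilon]\,\bar V$.*

*(c) For fixed $L$ and $R$, a consistent $\pi$ can be computed in time polynomial in the input size, the total capacity, $D$ and $1/\varepsilon$.*

The following example shows that revenue allocation cannot reach this accuracy. Take $N$ inbound and $N$ outbound legs of unit capacity, with one itinerary for each inbound and outbound pair, $\kappa_j=1$ and $w_j=2/N$. The choice $\pi_{ij}=\log2$ gives $v_i(t,1)=\log(2-t)$ and $\hat\pi=\pi$. By Theorem 1,
$$V^*/N\to2\log2-1/2\approx0.886.$$

The deterministic bound is $(1+\log2)N\approx1.693N$. Now allocate the revenue at each price among the legs in any way. Let every leg follow the policy that is optimal for (5) with $\theta=0$, which has value $\log 3$. The legs then use the same price distribution for each itinerary, so their allocated revenues add up to $N\log3$. Every revenue allocation bound is therefore at least $N\log3\approx1.099N$.

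## 3 Concavity of the Single Leg Problem

The value $v_i[\theta_i]$ is convex in $\theta_i$, since it is a supremum of affine functions. The next proposition limits how convex it can be.

**Proposition 1** *For any capacity, $v_i[\theta_i]$ is a concave function of $\{e^{-\theta_{ij}(t)/\underline\kappa_i}:j\in\mathcal J_i,\ t\in[0,1]\}$.*

When the sensitivities are equal, this follows from the closed form solution of Gallego and van Ryzin (1994). For unequal sensitivities, our proof uses a Lyapunov function built from the second differences of the value function.

We use Proposition 1 in a dual form. Let $d(a,b)=a\log(a/b)-a+b\ge0$. A *plan* for leg $i$ consists of rates $0\le\lambda'_j(t,x)\le w_j$ and an absolutely continuous distribution $p(t,\cdot)$ on $\{0,\dots,c_i\}$, started at $c_i$, such that
$$\partial_tp(x)=q(x+1)-q(x),\qquad q(x)\ge p(x)\sum_{j\in\mathcal J_i}\lambda_j'(x),\qquad q(0)=q(c_i+1)=0.$$
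The inequality allows seats to be discarded.

**Proposition 2** *If a plan has mean sales rates $y_j'=\sum_xp(x)\lambda_j'(x)$, then*
$$\int\sum_{j\in\mathcal J_i}\Big\{\sum_xp(x)\,r_j(\lambda'_j(x))-\theta_{ij}y'_j\Big\}\le v_i[\theta_i]-\underline\kappa_i\int\sum_{j\in\mathcal J_i}d(y'_j,y_{ij}).$$

## 4 Upper Bound and Performance Guarantee

Proposition 2 explains the threshold. Suppose that we move the mean sales rate of itinerary $j$ from $y_j$ to $y_j'$. Each of its legs loses at least about $\underline\kappa_i\,d(y_j',y_j)$. The legs count the revenue of the itinerary $L_j$ times, and removing the extra copies gives back $(L_j-1)\kappa_j\,d(y'_j,y_j)$. Under (4), the move does not pay. The next proposition extends this comparison to all policies, including those that correlate the legs.

**Proposition 3** *If an instance is $\varepsilon$-thin, (4) holds and $\pi$ is consistent, then $V^*\le z+O(\varepsilon^{1/(10L)})\bar V$.*

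The matching lower bound does not need (4).

**Proposition 4** *If an instance is $\varepsilon$-thin and $\pi$ is consistent, then DCB-G earns at least $z-O(\varepsilon^{1/(10L)})\bar V$ and DCB earns at least $z-3L^3De^{3LD}\varepsilon\bar V$ in expectation.*

Proposition 1 also turns the consistency equations into a concave-convex saddle point problem. Each gradient evaluation takes one backward and one forward pass on each leg.

**Proposition 5** *Under (4), a consistent $\pi$ can be computed within the time stated in Theorem 1(c).*

Since no policy earns more than $V^*$, Propositions 3, 4 and 5 together prove Theorem 1.

## 5 Hardness beyond the Threshold

**Theorem 2** *Fix $L\ge2$ and a rational $R>L/(L-1)$. There are constants $D$ and $\alpha>0$ such that, for every fixed $\varepsilon\in(0,1]$, it is NP-hard to estimate $V^*$ within $\alpha\bar V$ on $\varepsilon$-thin instances. This holds with unit capacities, sensitivity $1$ in the first half of the horizon and sensitivity $R$ in the second half. For $L=2$, it holds on networks with a single hub.*

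The constant $\alpha$ does not depend on $\varepsilon$. Thus, unless P = NP, a polynomial time estimate whose error relative to $\bar V$ vanishes with $\varepsilon$ exists for all instances with sensitivity ratio at most $R$ if and only if $R\le L/(L-1)$. Simulating a policy estimates its revenue, so above the threshold no efficiently computed and simulated policy has vanishing loss either, unless NP $\subseteq$ BPP.

The obstacle is a coordination problem. Holding a seat for a late connecting customer pays only if the other legs also hold seats. In our construction, protecting an amount $y$ contributes $[(L-1)R-L]\,y\log y$ to the revenue, apart from nearly linear terms. Above the threshold, this term creates increasing returns.

## 6 Conclusions

For exponential demand and thin markets, decomposition by flight legs is asymptotically exact up to the sensitivity ratio $L/(L-1)$, and the problem is NP-hard to approximate beyond it. The guarantee is asymptotic. We have not optimized its exponent or tested the method numerically, and the bounds are too loose to certify small test networks. It remains open whether other demand families have similar thresholds and whether the hardness persists under stationary demand.

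## Appendix: Omitted Proofs

We drop the leg index in Lemma 1 and in the proofs of Propositions 1 and 2, so that $y_j$ there means $y_{ij}$. The *drift* of a function $g(t,x)$ is $\partial_tg(x)+\sum_j\lambda_j(x)[g(x-1)-g(x)]$.

**Lemma 1** *(a) With terminal value $\nu(1-2^{-x})$ in (5), where $\nu\ge0$, we have $0\le b(x)\le b(x-1)$. The second inequality is strict if $\nu>0$.*

*(b) If $\nu=0$ and $\sum_jw_je^{-\theta_j/\kappa_j}\le D'$, then $\mathbb E\,e^{-b(t,\bar X(t))/\kappa_j}\ge(1+D')^{-R}$.*

**Proof.** Let $\mathcal H(b)=\sum_j\kappa_jw_je^{-(\theta_j+b)/\kappa_j}$, so that $-\partial_tb(x)=\mathcal H(b(x))-\mathcal H(b(x-1))$. Put $\gamma(x)=b(x-1)-b(x)$, with $\gamma(1)=\infty$. If $\gamma(x-1)\ge0$, then $-\partial_t\gamma(x)\ge-C|\gamma(x)|$ for a local Lipschitz constant $C$ of $\mathcal H$. By induction on $x$, each $\gamma(x)$ stays nonnegative backward in time, and stays positive if $\nu>0$. Hence $-\partial_tb\ge0$, and (a) follows.

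For (b), the inequality $-\partial_tb(1)\le\kappa_{\max}D'e^{-b(1)/\kappa_{\max}}$ gives $b(x)\le\kappa_{\max}\log(1+D')$ for $x\ge1$. Put $k_j=\kappa_j/\kappa_{\min}\geq1$ and $s_j=\lambda_j(x-1)/\lambda_j(x)\in[0,1]$. At $x\geq1$, the drift of $g=e^{-b/\kappa_{\min}}$ is $g\sum_j\lambda_j[k_j(1-s_j)-(1-s_j^{k_j})]\ge0$. Thus $\mathbb E\,e^{-b/\kappa_j}\ge\mathbb E\,g\ge g(0,c)\ge(1+D')^{-R}$. □

**Proof of Proposition 1** We choose the unit of money so that $\underline\kappa=1$. We use the terminal value of Lemma 1 with $\nu>0$, since concavity is preserved as $\nu\downarrow0$.

Replace $\theta$ by $\theta-h\eta$ for a bounded $\eta$. Let dots denote derivatives at $h=0$, and put $\beta=\dot b$. Differentiating (5) gives
$$-\partial_t\dot v=\sum_j\lambda_j(\eta_j-\beta),\qquad -\partial_t\ddot v=\sum_j\lambda_j\big[(\eta_j-\beta)^2/\kappa_j-\ddot b\big].$$
By Dynkin's formula,
$$\dot v(0,c)=\int\sum_jy_j\eta_j,\qquad \ddot v(0,c)=\mathbb E\int\sum_j\lambda_j\frac{(\eta_j-\beta)^2}{\kappa_j}. \tag{8}$$
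Along a line segment in the variables $e^{-\theta_j}$, if $-\theta_j$ has first derivative $\eta_j$, then it has second derivative $-\eta_j^2$. It therefore suffices to prove that $\ddot v(0,c)\le\int\sum_jy_j\eta_j^2$.

Define $\sigma(x)=e^{-\gamma(x)}$, $m(x)=1/(1-\sigma(x))$ and $Q(t,x)=m(x)\beta(x)^2$, with $Q(t,0)=0$. These are bounded because $\nu>0$. We show that the drift of $Q$ has the form $\sum_j\lambda_j(x)A_j$, with
$$A_j\ge(\eta_j-\beta)^2/\kappa_j-\eta_j^2. \tag{9}$$
Since $Q(1,\cdot)=0\le Q(0,c)$, the expected integral of the drift is nonpositive. Then (8) and (9) give the result.

For $x=1$, we have $m=1$ and $A_j=\beta^2-2\eta_j\beta$, so (9) holds. For $x\ge2$, fix $j$, drop its index and use a subscript minus for evaluation at $x-1$. Put $s=e^{-\gamma(x)/\kappa}$, so that $\sigma=s^\kappa$ and $\lambda(x-1)=s\lambda(x)$. After division by $\lambda(x)$, the contributions of this itinerary to $\partial_t\gamma$ and $\partial_t\beta$ are
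$$\kappa(1-2s+ss_-)\qquad\text{and}\qquad-(1-s)\eta+\beta-s\beta_-.$$
Since $dm/d\gamma=-\sigma m^2$, we obtain
$$A=-2m(1-s)\eta\beta+\big[m-\kappa\sigma m^2(1-2s+ss_-)\big]\beta^2-2ms\beta\beta_-+m_-\beta_-^2.$$
The last two terms sum to at least $-m^2s^2(1-\sigma_-)\beta^2$. Hence $A\ge-2m(1-s)\eta\beta+m^2B\beta^2$, where
$$B=1-\sigma-\kappa\sigma(1-2s+ss_-)-s^2(1-\sigma_-).$$
As $\kappa\ge1$, the function $u\mapsto u^\kappa$ lies above its tangent at $s$. Evaluating at $u=s_-$ and $u=1$ gives
$$s^2\sigma_-\ge s^2\sigma+\kappa\sigma s(s_--s),\qquad \kappa\sigma(1-s)\le s(1-\sigma).$$
Using these inequalities in turn,
$$B\ge(1-\sigma)(1-s^2)-\kappa\sigma(1-s)^2\ge(1-\sigma)(1-s).$$
Therefore
$$A\ge\frac{1-s}{1-s^\kappa}\big[(\eta-\beta)^2-\eta^2\big].$$
The fraction lies in $[1/\kappa,1]$, which proves (9). □

**Proof of Proposition 2** For a bounded $u$, let $\tilde v$ solve (5) with costs $\tilde\theta=\theta-\underline\kappa u$. Its bid prices are nonnegative, so (1) and the definition of a plan give
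$$\frac{d}{dt}\sum_xp(x)\tilde v(x)\le-\sum_x p(x)\sum_j\big[r_j(\lambda_j'(x))-\tilde\theta_j\lambda_j'(x)\big].$$
Integrating, the left side of the claimed inequality is at most $v[\tilde\theta]-\underline\kappa\int\sum_ju_jy_j'$. By Proposition 1 and (8),
$$v[\tilde\theta]\le v[\theta]+\underline\kappa\int\sum_jy_j(e^{u_j}-1).$$
Take $u_j=\max\{\log(y_j'/y_j),-M\}$ where $w_j>0$, and zero elsewhere. This function is bounded by Lemma 1(b). Letting $M\to\infty$ proves the result. □

The next two proofs share some notation. We put $\delta=\varepsilon D$ and
$$f_{ij}(x)=e^{-b_i(x)/\kappa_j},\qquad F_{ij}=e^{-\pi_{ij}/\kappa_j},\qquad \hat F_{ij}=\mathbb Ef_{ij}(\bar X_i).$$
All three lie in $[0,1]$. With products taken over $\mathcal L_j$,
$$\lambda_j=w_j\prod_if_{ij},\qquad\lambda_{ij}=w_jf_{ij}\prod_{l\ne i}F_{lj},\qquad y_j=w_j\prod_iF_{ij}.$$
Consistency gives $|\hat F_{ij}-F_{ij}|\le\varepsilon$ and $|\log(y_{ij}/y_j)|\le\varepsilon$. Since $|z|$ and all revenues are at most $\bar V$, we may assume that $\varepsilon$ is small when proving the $O(\cdot)$ bounds.

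Let $\Phi(a)=a(1-\log a)$ for $a\le1$ and $\Phi(a)=1$ otherwise. This function is concave, nondecreasing and subadditive, and $r_j(\lambda)=\kappa_jw_j\Phi(\lambda/w_j)$ for $\lambda\le w_j$. Consider random rates $\mu_j,\mu_j'\in[0,w_j]$ for a set of itineraries with $\int\sum_jw_j\le M$. By Jensen's inequality,
$$\mathbb E\int\sum_j|\mu_j-\mu'_j|\le aM\quad\Longrightarrow\quad\mathbb E\int\sum_j|r_j(\mu_j)-r_j(\mu'_j)|\le\kappa_{\max}M\,\Phi(a). \tag{10}$$

**Proof of Proposition 3** *Step 1: Using the threshold.* Let $y_j'\in[0,w_j]$ be deterministic. By (6) and (7),
$$\sum_{i\in\mathcal L_j}\theta_{ij}y_j'-(L_j-1)r_j(y_j')=(L_j-1)\kappa_j\,[d(y_j',y_j)-y_j].$$
Consistency gives $d(y_j',y_{ij})\ge d(y'_j,y_j)-2\varepsilon w_j$. Condition (4) then implies
$$\sum_iv_i[\theta_i]+\int\sum_j\Big\{\sum_{i\in\mathcal L_j}\big[\theta_{ij}y_j'-\underline\kappa_i\,d(y'_j,y_{ij})\big]-(L_j-1)r_j(y_j')\Big\}\le z+2\varepsilon\bar V. \tag{11}$$
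Steps 2 to 4 treat the case $D\le\varepsilon^{-1/2}$, where $\delta\le\sqrt\varepsilon$. Step 5 treats the other case.

*Step 2: Conditioning on a few legs.* Let $X(t)$ be the optimally controlled chain, with rates $\lambda^*_j\le w_j$. Put $K=\lceil D/\delta\rceil$ and $\xi_i=(X_i(k/K))_{k\le K}$. A nonnegative integer variable with mean at most $a$ has entropy at most $a(1+\log(1+1/a))$. Applying this to the increments of $\xi_i$ gives the entropy bound $H(\xi_i)\le D\ell$, where $\ell=1+\log(2+1/\delta)$.

Fix a set $S$ of legs and let $\omega=\xi_S$. Let $Y(t)$ consist of $X(t)$ and the part of $\omega$ observed by time $t$. Write $h$ for the conditional probability of a value of $\omega$ given $Y(t)$, and $h^j$ for the same probability after a sale of $j$. Given $\omega$, sales occur at the rates $\lambda_j^\omega=\lambda_j^*h^j/h$, and $\mathbb E[\lambda_j^\omega\mid Y(t)]=\lambda_j^*$.

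The backward equation $\partial_th=-\sum_j\lambda_j^*(h^j-h)$ gives
$$-\frac d{dt}H(\omega\mid Y(t))=\mathbb E\sum_j\lambda_j^*\sum_\omega d(h^j,h)=\mathbb E\sum_jd(\lambda_j^\omega,\lambda^*_j)$$
almost everywhere, and this entropy has no jumps at grid times. Also, $\mathbb E\,r_j(\lambda_j^*)-\mathbb E\,r_j(\lambda^\omega_j)=\kappa_j\mathbb E\,d(\lambda_j^\omega,\lambda_j^*)$. Consequently,
$$V^*\le\mathbb E\int\sum_jr_j(\lambda_j^\omega)+\kappa_{\max}|S|D\ell. \tag{12}$$

*Step 3: Passing to independent legs.* Condition on $\omega$. Let $p_i$ be the law of $X_i(t)$ and $P_j$ the law of $X_{\mathcal L_j}(t)$. Let $\bar P_j$ be the product of the $p_i$ over $\mathcal L_j$, and let $\Delta_j$ be the total variation distance between $P_j$ and $\bar P_j$. Put
$$q_j(x)=\mathbb E[\lambda_j^\omega\mathbf 1\{X_{\mathcal L_j}=x\}\mid\omega],\qquad \lambda'_j(x)=\min\Big\{w_j,\frac{q_j(x)}{\max\{P_j(x),\bar P_j(x)\}}\Big\},$$
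with $\lambda_j'(x)=0$ if the denominator vanishes.

The concave function $\bar r_j(\lambda)=r_j(\min\{\lambda,w_j\})$ dominates $r_j$ and takes values in $[0,\kappa_jw_j]$. Moreover, $P\,\bar r_j(q/P)$ is nondecreasing in $P$. Thus
$$\mathbb E[r_j(\lambda_j^\omega)\mid\omega]\le\sum_x\max\{P_j(x),\bar P_j(x)\}\,r_j(\lambda_j'(x))\le\mathbb E_{\bar P_j}r_j(\lambda_j')+\kappa_jw_j\Delta_j.$$

Let $y_j'$ be the mean of $\lambda_j'$ under $\bar P_j$, and let $\lambda_{ij}'(x_i)$ be its conditional mean given $x_i$. If $y_j'>0$, then
$$\mathbb E_{\bar P_j}r_j(\lambda'_j)=r_j(y_j')-\kappa_jy_j'\,\mathrm{KL}(\bar P_j\lambda_j'/y_j'\,\|\,\bar P_j).$$
Relative entropy against a product measure is at least the sum of the marginal relative entropies. Hence
$$\mathbb E_{\bar P_j}r_j(\lambda_j')\le\sum_{i\in\mathcal L_j}\mathbb E_{p_i}r_j(\lambda_{ij}')-(L_j-1)r_j(y_j'),$$
which is also true if $y_j'=0$.

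Since $\bar P_j\lambda_j'\le q_j$, the law $p_i$ and the rates $\lambda'_{ij}$ form a plan for leg $i$, with mean rates $y'_j$. Apply Proposition 2 and (11), average over $\omega$ and use (12). This gives
$$V^*\le z+2\varepsilon\bar V+\kappa_{\max}|S|D\ell+\kappa_{\max}\int\sum_jw_j\,\mathbb E\Delta_j. \tag{13}$$

*Step 4: Choosing the legs.* Let $S$ contain each leg independently with probability $s$. Writing $I$ for mutual information,
$$-\frac{d}{ds}\mathbb E_SH(\xi_i\mid\xi_{S\setminus\{i\}})=\sum_{l\ne i}\mathbb E_SI(\xi_i;\xi_l\mid\xi_{S\setminus\{i,l\}})\ge\sum_{l\ne i}\mathbb E_SI(\xi_i;\xi_l\mid\xi_S).$$
Put $s_0=\delta^{1/(L+1)}\le1/2$. Summing over $i$ and integrating shows that some $s\in[s_0,2s_0]$ satisfies
$$\sum_{i\ne l}\mathbb E_SI(\xi_i;\xi_l\mid\xi_S)\le nD\ell/s_0.$$

Write $\mathcal L_j=\{i_1,\dots,i_{L_j}\}$. Let $M_j$ be the expected relative entropy of the conditional law of $\xi_{\mathcal L_j}$ given $\xi_S$ against the product of its marginals. By the chain rule,
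$$M_j=\sum_{a<b}\mathbb E_SI(\xi_{i_a};\xi_{i_b}\mid\xi_{S\cup\{i_1,\dots,i_{a-1}\}}).$$
For a fixed set $A$, the law of $S\cup A$ is that of $S$ given $A\subseteq S$. Each term is therefore at most $s_0^{2-L}\,\mathbb E_SI(\xi_{i_a};\xi_{i_b}\mid\xi_S)$. By (3),
$$\sum_jw_jM_j\le\delta nD\ell s_0^{1-L}=nD\ell s_0^2.$$

A leg changes between time $t$ and the preceding grid time with probability at most $\delta$. Pinsker's inequality then gives $\mathbb E\Delta_j\le\sqrt{M_j}+2L\delta$. By Cauchy-Schwarz, $\sum_jw_j\mathbb E\Delta_j\le nD(s_0\sqrt\ell+2L\delta)$. Averaging (13) over $S$ yields
$$V^*\le z+(2\varepsilon+3s_0\ell+2L\delta)\bar V.$$
This proves the claim when $\delta\le\sqrt\varepsilon$.

*Step 5: The case $D>\varepsilon^{-1/2}$.* Let $y_j'\le w_j$ be deterministic, with $\int\sum_{j\in\mathcal J_i}y'_j\le c_i$. Consider the plan that sells at these rates until leg $i$ is full. Its expected lost sales are at most the standard deviation of the Poisson demand, which is at most $\sqrt D$. By (10), its lost revenue is at most $\kappa_{\max}D\,\Phi(D^{-1/2})$.

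If its mean rates are $y_j''\le y_j'$, then convexity gives
$$d(y''_j,y_{ij})\ge d(y_j',y_{ij})-(y_j'-y_j'')\log(w_j/y_{ij}).$$
The logarithm is $O(\log(1+D))$ by Lemma 1(b) and consistency. Since $\theta\ge0$, Proposition 2 gives
$$\int\sum_{j\in\mathcal J_i}\big[r_j(y_j')-\theta_{ij}y_j'+\underline\kappa_i\,d(y'_j,y_{ij})\big]\le v_i[\theta_i]+\kappa_{\max}O\big(\sqrt D\log(1+D)\big). \tag{14}$$
Take $y_j'=\mathbb E\lambda_j^*$, so that $V^*\le\int\sum_jr_j(y_j')$ by Jensen's inequality. Summing (14) over $i$ and using (11) gives $V^*\le z+O(\varepsilon^{1/5})\bar V$. □

**Proof of Proposition 4** Let the chains $\bar X_i$ be independent, and put $J=\mathbb E\int\sum_jr_j(\lambda_j(\bar X))$. We have $r_j(\lambda_j)=\lambda_j(\kappa_j+\sum_{i\in\mathcal L_j}b_i)$ and $v_i[\theta_i]=\mathbb E\int\sum_j\lambda_{ij}(\kappa_j+b_i)$. Thus
$$z=\int\sum_jw_j\Big\{\sum_{i\in\mathcal L_j}\mathbb E[f_{ij}(\kappa_j+b_i)]\prod_{l\ne i}F_{lj}-(L_j-1)\kappa_j\prod_lF_{lj}\Big\},$$
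and $J$ is the same expression with $\hat F$ in place of $F$. Since $f_{ij}(\kappa_j+b_i)\le\kappa_j$, we get $|J-z|\le2L\varepsilon\bar V$. It remains to compare each rule with $J$. Let $\bar G$ be the generator of $\bar X$.

*The rule DCB.* Let $X$ be its state process and $G$ its generator. Let $\varphi\in[0,1]$ depend on at most $L$ legs, and put $\varphi_s(x)=\mathbb E[\varphi(X(t))\mid X(s)=x]$. Then
$$\mathbb E\varphi(X(t))-\mathbb E\varphi(\bar X(t))=\int_0^t\mathbb E\big[(G_s-\bar G_s)\varphi_s(\bar X(s))\big]\,ds. \tag{15}$$

Suppose that $\psi\in[0,1]$ depends only on a set $B$ of legs, and consider the contribution of itinerary $j$ to $\mathbb E(G-\bar G)\psi(\bar X)$. It is zero if $\mathcal L_j$ misses $B$. By independence and consistency, its absolute value is at most $L\varepsilon w_j$ if $\mathcal L_j$ meets $B$ once. Otherwise it is at most $(L+1)w_j$. By (3), the total is at most $2L\delta|B|^2$.

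Construct $X$ by thinning independent Poisson streams of rates $w_j$. Start at time $t$ with the legs on which $\varphi$ depends, and move backward to time $s$. Whenever a point of stream $j$ touches the current set, add $\mathcal L_j$ to it. Given the streams and their thinning marks, $\varphi(X(t))$ depends on $X(s)$ only through the resulting set $B$. Thus $\varphi_s$ is an average of functions $\psi$ as above.

The size of $B$ is dominated by a process that starts at $L$ and jumps by $L$ at a rate $D$ times its size. Hence $\mathbb E|B|^2\le L^2e^{3LD}$, and (15) is at most $2L^3\delta e^{3LD}$ in absolute value. Taking $\varphi=r_j(\lambda_j)/(\kappa_jw_j)$ and summing proves the bound for DCB.

*The rule DCB-G when $D\le\varepsilon^{-1/2}$.* Let $\tilde X$ be the usable capacities and $\tilde G$ their generator. Each $\tilde X_i$ has the law of $\bar X_i$. With $e_i$ the unit vector for leg $i$,
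$$(\tilde G-\bar G)\psi(x)=\sum_j\alpha_j\lambda_j\Big\{\psi(x-a_j)-\psi(x)-\sum_{i\in\mathcal L_j}[\psi(x-e_i)-\psi(x)]\Big\}.$$
If $\psi\in[0,1]$ depends only on $B$, then only itineraries that meet $B$ at least twice contribute, and the sum is at most $L\delta|B|^2$ in absolute value. The semigroup of $\bar X$ preserves dependence on $B$. Applying the identity (15) with this semigroup shows that any $2L$ coordinates of $\tilde X(t)$ are within total variation $4L^3\delta$ of those of $\bar X(t)$.

Expand $(S_i-\Lambda_i)^2$ as the sum of $(\lambda_j-\lambda_{ij})(\lambda_k-\lambda_{ik})$ over $j,k\in\mathcal J_i$. Under the product law, a term with $\mathcal L_j\cap\mathcal L_k=\{i\}$ has mean at most $L^2\varepsilon^2w_jw_k$, because its factors are independent given $\bar X_i$. The other terms total at most $LD\delta$. Changing to the law of $\tilde X$ adds at most $8L^3\delta D^2$. Therefore $\mathbb E|S_i-\Lambda_i|=O(\sqrt\delta)D$.

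The definition of $\alpha_j$ gives
$$\sum_j(1-\alpha_j)\lambda_j\le\sum_i(S_i-\Lambda_i)^+. \tag{16}$$
By (10), the rule earns at least $J-[4L^3\delta+\Phi(O(\sqrt\delta))]\bar V$. This suffices since $\delta\le\sqrt\varepsilon$.

*The rule DCB-G when $D>\varepsilon^{-1/2}$.* The derivation of (14) did not use (4). Apply it with $y_j'=y_{ij}$, and note that
$$v_i[\theta_i]=\int\sum_{j\in\mathcal J_i}\big[r_j(y_{ij})-\theta_{ij}y_{ij}-\kappa_j\mathbb E\,d(\lambda_{ij},y_{ij})\big].$$
It follows that $\int\sum_{j\in\mathcal J_i}\mathbb E\,d(\lambda_{ij},y_{ij})=O(\sqrt D\log(1+D))$. Pinsker's inequality, Cauchy-Schwarz and consistency now give
$$\mathbb E\int\sum_{j\in\mathcal J_i}|\lambda_{ij}-y_j|\le aD,\qquad a=O(\varepsilon^{1/9})\le1.$$

If $F_{lj}\ge a^{1/L}$ for all $l\in\mathcal L_j$, then $|\lambda_j-y_j|\le a^{1/L-1}\sum_{i\in\mathcal L_j}|\lambda_{ij}-y_j|$. If some $F_{lj}<a^{1/L}$, then $\mathbb E|\lambda_j-y_j|\le w_j(\hat F_{lj}+F_{lj})\le4a^{1/L}w_j$. Both estimates use only the marginal laws. Hence, under either $\bar X$ or $\tilde X$,
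$$\mathbb E\int\sum_j|\lambda_j-y_j|\le5a^{1/L}Dn.$$
The last two displays also give $\mathbb E\int\sum_i|S_i-\Lambda_i|=O(a^{1/L})Dn$. By (10) and (16), both $J$ and the revenue of DCB-G are within $\Phi(O(a^{1/L}))\bar V=O(\varepsilon^{1/(10L)})\bar V$ of $\int\sum_jr_j(y_j)$. □

**Proof of Proposition 5** Normalize $\kappa_{\min}=1$. Here "polynomial" refers to the quantities in Theorem 1(c). Divide the horizon into short cells on which all $w_j$ are constant. Treat each pair of an itinerary and a cell with positive demand as a separate itinerary, with weight $W_j=\int w_j$, and take $\theta_{ij}$ and $\pi_{ij}$ to be scalars. Inner products and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ use the weights $W_j$. Let $T_{ij}(\theta)$ be $-\kappa_j$ times the logarithm of the average of $\hat F_{ij}$ over the cell.

We use the following bounds on any region where the $e^{-\theta_{ij}}$ are polynomially bounded. By Lemma 1(b), $1/\hat F_{ij}$ is polynomially bounded. By the first formula in (8), applied from any state, the bid prices are Lipschitz in $\theta$ from $\|\cdot\|_1$ to the supremum norm. Coupling two single leg chains until their first disagreement gives the same property for their laws. Thus $T$ is Lipschitz between these norms. By (5), $\log\hat F_{ij}$ is also Lipschitz in time. All of these constants are polynomial.

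With polynomially many cells, it therefore suffices to find $\pi\geq0$ with $\|T(\theta(\pi))-\pi\|_\infty\le\varepsilon/2$, where $\theta(\pi)$ is given by (6).

Introduce variables $u_j>0$ and $\mu_{ij}$, set $\theta_{ij}=\mu_{ij}-\underline\kappa_i\log u_j$, and define
$$\Psi(u,\mu)=\sum_iv_i[\theta_i]+\sum_jW_ju_j\Big\{\sum_{i\in\mathcal L_j}\theta_{ij}-(L_j-1)\kappa_j(1-\log u_j)\Big\}.$$
This function is convex in $\mu$. It is concave in $u$, because $e^{-\theta_{ij}/\underline\kappa_i}$ is linear in $u_j$, so that Proposition 1 applies, and the coefficient of $u_j\log u_j$ is nonpositive by (4). Its derivatives are
$$\frac{\partial_{\mu_{ij}}\Psi}{W_j}=u_j-e^{-(\theta_{ij}+T_{ij})/\kappa_j},\qquad \frac{\partial_{u_j}\Psi}{W_j}=\sum_{i\in\mathcal L_j}\Big(\theta_{ij}-\frac{\underline\kappa_i}{u_j}\frac{\partial_{\mu_{ij}}\Psi}{W_j}\Big)+(L_j-1)\kappa_j\log u_j. \tag{17}$$

Put $B=R^2\log(1+D)$. By Lemma 1(b), the map $\pi\mapsto T(\theta(\pi))$ sends the box with coordinates in $[0,B]$ to itself. By Brouwer's theorem it has a fixed point $\pi^*$. Setting $u_j=\exp(-\sum_i\pi_{ij}^*/\kappa_j)$ and $\theta=\theta(\pi^*)$ gives a point $\zeta^*=(u,\mu)$ where (17) vanishes. This point lies in the box $e^{-LB}/2\le u_j\le2$, $|\mu_{ij}|\le LB+1$, with margin at least $e^{-LB}/2$ in every coordinate.

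On this box, the operator $\mathcal G=(-\partial_u\Psi,\partial_\mu\Psi)/W$ is monotone and has a polynomial Lipschitz constant $M$. The extragradient method of Korpelevich (1976) takes the steps
$$\tilde\zeta=\mathrm{Proj}\big(\zeta-\mathcal G(\zeta)/(2M)\big),\qquad \zeta^+=\mathrm{Proj}\big(\zeta-\mathcal G(\tilde\zeta)/(2M)\big),$$
and satisfies $\|\zeta^+-\zeta^*\|_2^2\le\|\zeta-\zeta^*\|_2^2-\tfrac34\|\zeta-\tilde\zeta\|_2^2$. For any inverse polynomial $\tau$, polynomially many steps thus produce $\|\zeta-\tilde\zeta\|_2\le\tau$.

At such a step, $\|\mathcal G(\tilde\zeta)+\nu\|_2\le3M\tau$ for some $\nu$ in the normal cone at $\tilde\zeta$. Monotonicity gives $\langle\mathcal G(\tilde\zeta),\tilde\zeta-\zeta^*\rangle\ge0$, and the margin gives $\langle\nu,\tilde\zeta-\zeta^*\rangle\ge e^{-LB}\|\nu\|_1/2$. Hence $\|\nu\|_1$ and $\|\mathcal G(\tilde\zeta)\|_1$ are at most a polynomial times $\tau$.

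Let $\tilde\theta$ and $\tilde u$ correspond to $\tilde\zeta$, and output $\pi=T(\tilde\theta)\ge0$. By (17), the vectors with entries
$$\tilde\theta_{ij}+\pi_{ij}+\kappa_j\log\tilde u_j\qquad\text{and}\qquad\sum_{i\in\mathcal L_j}\tilde\theta_{ij}+(L_j-1)\kappa_j\log\tilde u_j$$
are at most a polynomial times $\tau$ in $\|\cdot\|_1$. Eliminating $\tilde u$ gives the same bound for $\|\tilde\theta-\theta(\pi)\|_1$, and hence for $\|\pi-T(\theta(\pi))\|_\infty$. A small enough $\tau$ gives the required accuracy.

Finally, Euler's method solves the backward and forward equations to inverse polynomial accuracy in polynomial time, since its steps are nonexpansive in the supremum and total variation norms, respectively. The evaluation errors add only inverse polynomial terms to the inequalities above. □

**Proof of Theorem 2** We use the following result of Kann (1991) and Arora et al. (1998). There is an $\alpha_0>0$ such that, given $m$ triples with each element in at most three of them, it is NP-hard to estimate the largest number $\mathrm{OPT}$ of disjoint triples within $\alpha_0m$.

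*Step 1: A formula for the optimal revenue.* Our instances consist of groups of legs and classes of itineraries. Group $g$ has $M_gN$ legs of unit capacity. Class $k$ has a set $G_k$ of groups and a weight $\omega_k$, and it contains one itinerary for each choice of one leg from every group in $G_k$. An *early* class has $\kappa_k=1$ and constant demand on $[0,1/2]$. A *late* class has $\kappa_k=R$ and constant demand on $(1/2,1]$. Each itinerary in class $k$ has $W_j=\int w_j=\omega_kN^{1-|G_k|}$.

While all active itineraries have the same sensitivity $\kappa$, equation (2) is linear in $Z=e^{V/\kappa}$ and reads $-\partial_tZ(x)=\sum_{j:a_j\le x}w_jZ(x-a_j)$. Solving it on the two halves gives
$$e^{V^*}=\sum_{E}\prod_{j\in E}W_j\Big(\sum_{E'}\prod_{j\in E'}W_j\Big)^R.$$
Here $E$ ranges over sets of disjoint early itineraries, and $E'$ ranges over sets of disjoint late itineraries that avoid the legs of $E$.

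Suppose that group $g$ has $n_g$ available legs. If we choose $m_k$ itineraries from each class $k$, all disjoint, and $n_g'$ legs remain in group $g$, then the number of choices is $\prod_g(n_g!/n_g'!)/\prod_km_k!$. Put $m_k=Ny_k$ and $h(y)=y\log y-y$. Stirling's formula shows that $V^*/N$ is approximated by the maximum of
$$\sum_k\kappa_k\big[y_k\log\omega_k-h(y_k)\big]+\sum_g\big[h(M_g)+(R-1)h(x_g)-R\,h(\ell_g)\big] \tag{18}$$
over flows $y\ge0$ with $\ell\ge0$. Here $x_g$ is $M_g$ less the early flows through $g$, and $\ell_g$ is $x_g$ less the late flows through $g$.

Below, the group sizes, the weights and the number of classes per group are constants, and the number of groups and classes is proportional to $m$. The approximation error is then $m\cdot o(1)$ as $N\to\infty$, uniformly in $m$. Indeed, the logarithm of the number of count vectors and the total Stirling error are at most a constant times $m\log N$. Rounding flows down to multiples of $1/N$ changes each term of (18) by $o(1)$.

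*Step 2: The construction.* Each element is a group with $M_g=1$. Each triple has its own *private* groups, all with $M_g=M\geq3$. They are an entry group and groups $(s,l)$ for $1\le s\le T$ and $1\le l\le L$. The classes of a triple are as follows.

- Three early *input* classes each join one of its elements to the entry group.
- One early class joins the entry group to $(1,1)$.
- For each $s$, one late class joins $(s,1),\dots,(s,L)$.
- Each $(s,l)$ with $l\ge2$ has one early class. If $l=L$ and $s<T$, this class joins it to $(s+1,1)$. Otherwise the class uses $(s,l)$ alone.

For $L=2$, take the elements and the groups $(s,1)$ as inbound legs and the rest as outbound legs. This is a network with a single hub.

Set $\kappa_k\log\omega_k$ equal to $P$ times the number of private groups in $G_k$, and add a constant $A$ for the late class with $s=1$. The terms in (18) that involve $P$ sum to $P\sum_g(M-\ell_g)$ over the private groups.

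*Step 3: The value of a triple.* Let $y\in[0,3]$ be the total input flow of a triple. Its other flows are affine functions of $y$ and the private leftovers $\ell_g$. When these leftovers vanish, all $T$ late flows equal $y$, all $1+T(L-1)$ other early flows equal $M-y$, and $x_g=y$ in each group $(s,l)$.

Consider the terms of (18) that belong to the private groups and the classes of this triple, excluding the three input terms $-h(y_k)$. As $P\to\infty$, the maximizing leftovers tend to zero. By compactness, after subtracting a constant, the maximum of these terms converges uniformly in $y$ to
$$Ay+aT\,h(y)-[1+T(L-1)]\,h(M-y),\qquad a=(L-1)R-L>0.$$
As $M\to\infty$, we have $h(M-y)-h(M)+y\log M\to0$ uniformly on $[0,3]$. Given $T$, we can therefore choose $M$, then $A$ and then $P$ so that the maximum is within $1$ of
$$C_0+aT\,y\log(2y/5)$$
for all $y\in[0,3]$, where $C_0$ is a constant.

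*Step 4: The reduction.* The function $y\log(2y/5)$ is nonpositive for $y\le5/2$ and at most $3\log(6/5)$ for $y\le3$. A triple with $y>5/2$ takes more than half of each of its elements, so such triples are disjoint. Conversely, we can give $y=3$ to any family of disjoint triples and $y=0$ to the rest. The largest sum of this function over the triples is therefore $3\log(6/5)\,\mathrm{OPT}$.

The remaining terms of (18) belong to the $3m$ input classes and to at most $3m$ elements, and each is at most $1$ in absolute value. For all $N$ above a constant, and after rounding the demand rates to rational numbers,
$$\big|V^*/N-C_0m-3aT\log(6/5)\,\mathrm{OPT}\big|\le9m.$$
Choose $T$ so that $10/(3aT\log(6/5))<\alpha_0$. An estimate of $V^*$ within $Nm$ then determines $\mathrm{OPT}$ within $\alpha_0m$.

The constants $T,M,A,P$ depend only on $L$ and $R$. The demand rate on each leg is bounded by a constant $D$, and the rate shared by two legs is $O(1/N)$. A sufficiently large constant $N$ therefore makes the instance $\varepsilon$-thin. Finally, $n\le[3+(1+TL)M]Nm$, so $Nm\ge\alpha\bar V$ for a constant $\alpha>0$ that does not depend on $\varepsilon$. □
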